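# An Area Law for the Probability Flow of Particles with Short-Range Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow of $N$ interacting particles is determined by the score of their joint density. Out of equilibrium there is no formula for this score, and each of its components may depend on every particle. We prove that short-range forces make it local in mean square. Consider identical overdamped particles on a torus, with constant noise and finite-range forces, in a steady or time-periodic state. Suppose that the mean density is bounded below, and that the force and the internal variables have bounded second moments per particle. Then the score of a particle is determined by its neighbors within distance $R$, up to a time-averaged mean-square error $C/R$, uniformly in $N$. No detailed balance, weak coupling or decay of correlations is assumed, and the rate is attained by time-periodic states. Versions hold for transients from independent initial data and, with a logarithmic loss and a regularity condition on the force, for inertial particles. For translation-invariant systems that also have regular forces and bounded mean neighbor counts, we deduce that denoising score matching recovers the probability flow on a *single* large snapshot, with a model whose size depends on the accuracy but not on $N$.

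## 1. Introduction

Driven and active matter is commonly modeled by large systems of stochastic differential equations. In the simplest case, the states $Z^1,\dots,Z^N$ of the particles obey

$$dZ^i_t=b^i_t(Z_t)\,dt+\sqrt2\,dW^i_t, \tag{O}$$

and their joint density solves the Fokker–Planck equation

$$\partial_t\rho_t=-\nabla\cdot(v_t\rho_t),\qquad v_t=b_t-s_t,\qquad s_t=\nabla\log\rho_t. \tag{FPE}$$

The velocity $v$ generates the *probability flow*. The current is $v\rho$, and $|v^i|^2$ is the contribution of particle $i$ to the entropy production rate. All three are known once the *score* $s$ is known.

**Learning in high dimension.** Boffi and Vanden-Eijnden [1] proposed to solve (FPE) by learning the score, and proved that their loss controls the KL error. Such a guarantee is useful only if a model of reasonable size can represent the score. For particle systems they used one- and two-body terms, an ansatz that they justified in a Gaussian example. In later work [2] they used a network that sees only the spatial neighborhood of each particle. After training on 4096 phase-separating active particles, it generalized to systems eight times larger.

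**Why should the score be local?** At equilibrium $s=b$, so the score has the range of the force. A driven system has no such identity. Its density need not have a short-range Gibbs form, and its correlations can extend across the whole system. Perturbative expansions do not reach the regimes of most interest, such as phase coexistence.

**An area law.** We show that locality follows from the dynamics alone. Noise destroys information shared between different regions of space, at a rate given by the nonlocal part of the score. Short-range dynamics can replenish this information only at the boundaries between the regions. The nonlocal part is therefore bounded by a surface-to-volume ratio.

### 1.1. Contributions

- We bound the nonlocality of the score by that of the force, plus a surface term and a term from the initial condition (Theorem 1). The bound uses only second moments per particle and the mean density. For overdamped steady or periodic states with finite-range forces, it gives the rate $1/R$.
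- We construct periodic states at fixed density that attain this rate, and dilute steady states that match Theorem 1 up to a logarithm (Proposition 3).
- We prove an oracle inequality for denoising score matching on one sample, with no independence assumption on its coordinates (Proposition 4).
- Under translation invariance, a regularity condition on the force and a bound on mean neighbor counts, we show that a local model of size independent of $N$ suffices. Its in-sample estimation error from $n$ snapshots of the true solution is of order $1/(nN)$ (Theorem 5).

### 1.2. Notation and assumptions

A particle has state $z^i=(x^i,\theta^i)\in\Omega=\mathbb T\times\Theta$. Positions lie in $\mathbb T=(\mathbb R/L\mathbb Z)^d$, and spatial distances $\|\cdot\|$ are in the supremum norm. The internal space $\Theta$ is a point, a Euclidean space, or a rectangular torus with sides at least one. If $\Theta$ is compact, we set $|\theta|=0$ in moment bounds. We write $q=\dim\Omega$, $\bar\rho=N/L^d$ and $H(\rho)=-\int\rho\log\rho$. Constants $C$ depend only on $d$ and $\Theta$ unless stated otherwise.

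Besides (O), we treat inertial particles, for which $\Theta=\mathbb R^d$ and

$$dx^i=\theta^i\,dt,\qquad d\theta^i=b^i_t(Z_t)\,dt+\sqrt2\,dW^i_t. \tag{I}$$

Let $\nabla'$ be the gradient in the coordinates that receive noise, and set $s=\nabla'\log\rho$. In case (I) the velocity is $v^i=(\theta^i,b^i-s^i)$. For a quantity $u^i_t$ attached to each particle, let

$$\langle u\rangle=\frac1{NT}\int_0^T\sum_{i=1}^N\mathbb E\,u^i_t\,dt,\qquad Z\sim\rho_t.$$

Thus $\langle|s|^2\rangle$ is the average of $|s^i|^2$.

A *solution* is a weakly continuous curve $(\rho_t)_{t\in[0,T]}$ of permutation-symmetric probability densities on $\Omega^N$ with the following properties. The identities $\nabla'\rho=s\rho$ and $\partial_t\rho=-\nabla\cdot(v\rho)$ hold in distributions, $\rho_0$ has finite entropy and second moment, and

$$\beta^2:=1+\langle|b|^2+|s|^2+|\theta|^2\rangle<\infty.$$

Singular forces and vanishing densities are allowed. By Lemma A.2,

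$$\langle|s|^2\rangle\le\langle|b|^2\rangle+\frac{2\,(H(\rho_T)-H(\rho_0))}{NT}. \tag{1}$$

In a steady or periodic state, $\beta$ is therefore controlled by the moments of $b$ and $\theta$ alone.

The *$R$-neighborhood* of particle $i$ is $\mathcal N^i_R(z)=\{(j,z^j):\|x^j-x^i\|\le R\}$. A field $u$ has *range* $R$ if each $u^i$ is a function of $\mathcal N_R^i$.

We also allow observations at a finite resolution $\sigma\in[0,1/4]$. Let

$$Y^i=Z^i+(\sigma\zeta^i_x,\sigma^2\zeta^i_\theta),$$

where $\zeta$ is independent of $Z$ and has independent coordinates with density proportional to $(1-u^2)_+^4$. Denote the one-particle blur density by $\kappa$ and the law of $Y$ by $\rho^\sigma_t$. The *locality error* of a field $u$ is

$$\mathcal E_u(R,\sigma)=\Big\langle\big|u^i(Z)-\mathbb E[u^i(Z)\mid\mathcal N^i_R(Y)]\big|^2\Big\rangle,\qquad \mathcal E_u(R)=\mathcal E_u(R,0).$$

In particular, $\mathcal E_u(R)$ is the least mean-square error of any approximation of range $R$. The $(R-1)$-neighborhood in $Y$ is a function of the $R$-neighborhood in $Z$ and of independent noise, so

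$$\mathcal E_u(R)\le\mathcal E_u(R-1,\sigma). \tag{2}$$

## 2. Related work

**Score-based solvers.** Error analyses of these methods [1, 3, 4, 5] bound the error in terms of a loss or an approximation term. We ask when a small local model can approximate the true score.

**Locality of the score.** For lattice diffusions, a Gibbs form is known to persist for short times or weak coupling [6]. For spin systems it can be lost even under high-temperature dynamics [7]. Results on local denoisers in generative models assume conditional independence or a finite Markov length [8, 9]. Our notion of locality is weaker, because it averages over particles, configurations and time, but it needs no hypothesis of this kind.

**Area laws.** Thermal states of lattice systems obey an area law for mutual information [10]. Out of equilibrium, mutual information has been studied under local equilibrium [11] and in fluctuating hydrodynamics [12]. Local processes can also maintain steady states with diverging conditional mutual information [13]. We bound a relative Fisher information, and make no claim about mutual information.

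**Entropy methods.** Balancing bulk dissipation against a boundary flux is classical for lattice systems with a Gibbs reference measure [14, 15, 16]. Entropy identities for fixed subsystems appear in [17, 18]. The fixed-block identity (5) below is of this known type. Our contribution is to carry it out for indistinguishable particles that cross the boundaries, with no reference measure and no bound on the local density. Thinning and the Campbell formula are standard tools [19].

**Estimation from one configuration.** Score matching and its denoising form are due to Hyvärinen [20] and Vincent [21]. Related estimators work from one realization of a parametric Gibbs point process [22]. Proposition 4 needs no Gibbs form. Its proof adapts Stein's integration by parts [23].

## 3. Methodology

### 3.1. The area law

Set $\Delta_\sigma=0$ if $\rho_T=\rho_0$. Otherwise, set

$$\Delta_\sigma=\inf_\mu\mathsf{KL}(\rho_0\,\|\,\mu^{\otimes N})+\log(e\sqrt N)+H(\rho_0^\sigma)-H(\rho_0),$$

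where the infimum is over one-particle densities. Our main result is proven in Appendix B.

**Theorem 1 (Area law).** *Let $r\ge1$, $1\le R\le L/2$ and $0\le\sigma\le1/4$. Every solution in case* (O) *satisfies*

$$\mathcal E_s(R,\sigma)\le\mathcal E_b(r,\sigma)+\frac{C\beta}{R}\Big(r\beta+\log_+\frac1{\bar\rho}\Big)+\frac{2\Delta_\sigma}{NT}. \tag{3}$$

*In case* (I)*, the same bound holds for $\sigma>0$ with the additional term $C\sigma+C\beta R^{-1}\log(1/\sigma)$.*

The force may be nonconservative, nonreciprocal, time-dependent and many-body. For some consequences we need the regularity condition

$$\mathcal E_b(1,\sigma)\le B\sigma\qquad(0<\sigma\le1/4). \tag{4}$$

It holds if $b$ has range one and $\langle|b(Z)-b(Y)|^2\rangle\le B\sigma$.

**Corollary 2.** *Let $b$ have range one, and let $\beta\le B$, $\bar\rho\ge1/B$ and $2\le R\le L/2$.*

1. *In case* (O)*, if $\rho_T=\rho_0$, then $\mathcal E_s(R)\le C_B/R$.*
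2. *In case* (O)*, if $\rho_0=\mu^{\otimes N}$, then $\mathcal E_s(R)\le C_B/R+2\log(e\sqrt N)/(NT)$.*
3. *In case* (I)*, if $\rho_T=\rho_0$ and* (4) *holds, then $\mathcal E_s(R)\le C_B\log R/R$.*

*The same bounds hold for the velocity $v$.*

To see this, take $r=1$ in Theorem 1. Use $\sigma=0$ for the first two claims, and $\sigma=1/(2R)$ together with (2) for the third.

**Outline of the proof.** Suppose first that the particles belonged to fixed blocks. Let $\Gamma$ be the KL divergence from $\rho_t$ to the product of its block marginals. Let $\bar s^i$ and $\bar b^i$ be conditional expectations given the block of particle $i$. Then

$$\dot\Gamma=\mathbb E[(b-s)\cdot(s-\bar s)]\le\tfrac12\mathbb E|b-\bar b|^2-\tfrac12\mathbb E|s-\bar s|^2, \tag{5}$$

and $b-\bar b$ vanishes away from the boundaries.

In a fluid, particles carry information from one block to another. Each crossing changes $\Gamma$ by a log-ratio of densities with different particle numbers, and the score does not control such ratios. We make the boundaries soft by assigning nearby particles to blocks at random. The ratio then becomes a conditional intensity of unobserved particles, whose logarithm we bound in $L^2$ (Lemma B.1). Crossings are counted along the probability flow, which has square-integrable velocity, unlike Brownian paths.

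**Long-range forces.** In case (O) with $\rho_T=\rho_0$, if $\mathcal E_b(r)\lesssim r^{-a}$, optimizing (3) over $r$ gives $\mathcal E_s(R)\lesssim R^{-a/(1+a)}$.

### 3.2. Optimality

**Proposition 3 (Lower bounds).** *There are constants $B,c>0$, depending only on $d$, such that for all large $R$ the following solutions of* (O) *exist. Each has a force of range one, $\beta\le B$, and $\mathcal E_s(R)\ge c/R$.*

1. *For $d\ge2$ and every integer $L\ge2R+3$, a time-periodic solution with no internal variable and $\bar\rho=2^d$.*
2. *For $d=1$, a steady state with $\Theta=\mathbb R/\mathbb Z$, $N=2$ and $L=4R$.*

The proof is in Appendix C. The first example matches Corollary 2. Its instantaneous error is of order one on a time interval of fixed length, so the time average cannot be dropped. For the second example, Theorem 1 gives $C\log R/R$.

### 3.3. Learning from one snapshot

Let $Z\sim\rho$, and set $X=Z+\alpha\xi$, where $\xi$ is an independent standard Gaussian vector in the noisy coordinates. Given a linear space $\mathcal V$ of bounded measurable fields, the denoising estimator is

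$$\hat s=\hat f(X),\qquad\hat f\in\operatorname*{argmin}_{f\in\mathcal V}\,|f(X)+\xi/\alpha|^2. \tag{DSM}$$

With $n$ independent snapshots, we sum the loss over them and average the error over them.

**Proposition 4 (One-sample oracle inequality).** *For every density $\rho$ with $\mathbb E|s(Z)|^2<\infty$,*

$$\mathbb E|\hat s-s(Z)|^2\le\inf_{f\in\mathcal V}\mathbb E|f(X)-s(Z)|^2+\frac{2\dim\mathcal V}{\alpha^2}.$$

The last term does not grow with $N$, so it vanishes per particle. The area law provides a fixed space $\mathcal V$ for which the first term is also small per particle.

A *local rule* computes $f^i$ from $\theta^i$ and the unordered collection of pairs $(x^j-x^i,\theta^j)$ within a fixed range. It defines a field for any number of particles. Let $\nu^i$ be the number of particles within distance one of particle $i$, including itself.

**Theorem 5 (Size-independent learning).** *Consider a solution in case* (O) *or* (I) *that is invariant under common translations of the positions. Assume* (4) *and*

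$$\beta\le B,\qquad\langle\nu\rangle\le B,\qquad1/B\le\bar\rho\le B.$$

*Assume also that either $\rho_T=\rho_0$, or $T\ge1$ and $\rho_0=\mu^{\otimes N}$ with $\int|\nabla\mu|^2/\mu\le B$. There are constants $C,c$, depending only on $B,d,\Theta$, such that the following hold for $0<\varepsilon\le1/4$ and $N\ge C\varepsilon^{-c}$.*

1. *There are local rules $f_t$ of range $C\varepsilon^{-1}\log(1/\varepsilon)$ with $\langle|f-s|^2\rangle\le\varepsilon$. Their supremum norm and their Lipschitz constant in each particle are at most $C\varepsilon^{-c}$.*
2. *There are a noise level $\alpha$ and a space $\mathcal V$ of local rules, depending only on $\varepsilon,B,d,\Theta$ and the case, with $\dim\mathcal V\le\exp(C\varepsilon^{-c})$. For every $n\ge1$, the estimator* (DSM) *from $n$ independent snapshots of $\rho_t$ satisfies, on those snapshots,*

$$\langle|\hat s-s|^2\rangle\le\varepsilon+\frac{\exp(C\varepsilon^{-c})}{nN}.$$

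Both results are proven in Appendix D. For a steady state, take $n=1$ and let $\varepsilon$ decrease slowly with $N$. The error per particle on a single configuration then tends to zero.

**Currents and entropy production.** In case (O), set $\hat v=b(Z)-\hat s$ and $e=\langle|\hat s-s|^2\rangle$. Then $\langle|\hat v-v|^2\rangle=e$, and Cauchy–Schwarz gives

$$\big\langle\,\big||\hat v|^2-|v|^2\big|\,\big\rangle\le e+C\beta\sqrt e.$$

The entropy production is thus recovered particle by particle, in mean absolute error.

**Transfer between system sizes.** Let $\mathcal F$ be the class of rules obeying the bounds of part 1. The loss $\mathcal L(f)=\langle|f^i|^2+2\nabla'_i\cdot f^i\rangle$ depends only on local statistics, and differs from $\operatorname{err}(f)=\langle|f-s|^2\rangle$ by a constant. Suppose two steady states satisfy the hypotheses of Theorem 5, and their losses differ by at most $\delta$ on $\mathcal F$. If $f_2$ is the rule from part 1 for the second state, then every $f\in\mathcal F$ satisfies

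$$\operatorname{err}_2(f)\le\mathcal L_2(f)-\mathcal L_2(f_2)+\varepsilon\le\operatorname{err}_1(f)+2\delta+\varepsilon.$$

Agreement of local statistics therefore suffices for the kind of transfer observed in [2].

## 4. Examples

### 4.1. Bounded many-body forces

**Setup.** Let $\Theta$ be compact, and let $b$ be smooth and time-independent, of range one, with $|b^i|\le B$. This includes overdamped swimmers with density-dependent speed or normalized alignment.

**Results.** The steady state is smooth and positive, and (1) gives $\beta^2\le1+2B^2$. Hence, with no further hypothesis,

$$\mathcal E_s(R)\le\frac{C(1+B)\big(1+B+\log_+(1/\bar\rho)\big)}{R}.$$

This holds for every $N$, including at phase coexistence and at critical points.

### 4.2. Driven soft spheres

**Setup.** Let $\Theta$ be compact and $b=-\nabla U+a$, where $U=\sum_{i<j}w(x^i-x^j)$. Assume that $w\ge0$ is smooth, even and supported in the unit ball, with $w(0)>0$. The drive $a$ is smooth, of range one, and bounded per particle. Fix $\bar\rho$ and $T\ge1$, and start from the uniform density. Constants here depend on these data.

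**Results.** Counting pairs in small cubes gives $|\Delta U|\le C\sum_i\nu^i\le C(N+U)$. Therefore

$$\tfrac{d}{dt}\mathbb EU\le-\tfrac12\mathbb E|\nabla U|^2+C(N+\mathbb EU).$$

Grönwall's inequality and (1) bound $\beta$ uniformly in $N$, so Corollary 2 applies.

For a steady state, suppose that $\langle\nu^2\rangle$ is bounded and that $a^i$ is a fixed smooth function of $\theta^i$. Both $|b^i|$ and $|b^i(Z)-b^i(Y)|/\sigma$ are bounded by a constant times the number of particles within distance two. Corollary 2 and Theorem 5 then apply. We assume the steady-state moment bound and do not prove it.

### 4.3. Athermal active swimmers

**Setup.** The phase-separating system of [2] has the form

$$\dot x^i=F^i+g^i,\qquad dg^i=-\gamma g^i\,dt+\sqrt2\,dW^i,\qquad F^i=\sum_{j\ne i}F(x^i-x^j).$$

We take $F$ smooth and of range one. The volume-preserving substitution $\theta^i=F^i+g^i$ gives (I), with

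$$b^i=\sum_{j\ne i}\nabla F(x^i-x^j)(\theta^i-\theta^j)-\gamma(\theta^i-F^i).$$

**Results.** Consider a steady solution with $\langle\nu^4\rangle$ bounded. Since each $g^i$ is Gaussian, $\beta$ is bounded and (4) holds. The substitution identifies $s$ with $\nabla_g\log\rho$ and increases ranges by at most one. So this score, which is the one learned in [2], has locality error $O(\log R/R)$.

## 5. Outlook and conclusions

Under second-moment bounds, short-range dynamics has a probability flow that is local in mean square, however far it is from equilibrium. This justifies local architectures. In homogeneous systems it also lets a large number of particles replace a large number of samples.

Several questions remain. We do not know the optimal rate for steady states at fixed density. The space in Theorem 5 is exponentially large in a power of $1/\varepsilon$, although Proposition 4 applies to any better fixed set of features. Finally, our snapshots come from the true solution. We have not proved convergence of the self-consistent deterministic algorithm of [1].

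## References

1. N. M. Boffi, E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. arXiv:2206.04642.
2. N. M. Boffi, E. Vanden-Eijnden. Deep learning probability flows and entropy production rates in active matter. arXiv:2309.12991.
3. J. Lu, Y. Wu, Y. Xiang. Score-based transport modeling for mean-field Fokker–Planck equations. arXiv:2305.03729.
4. V. Ilin, P. Sushko, J. Hu. Score-based deterministic density sampling. arXiv:2504.18130.
5. Q. Li, H. Liu. Variational neural transport for aggregation-diffusion equations. arXiv:2610.12745.
6. D. Dereudre, S. Rœlly. Propagation of Gibbsianness for infinite-dimensional gradient Brownian diffusions. *J. Stat. Phys.* 121, 2005.
7. A. van Enter, R. Fernández, F. den Hollander, F. Redig. Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. *Comm. Math. Phys.* 226, 2002.
8. F. Hu, G. Liu, Y. F. Zhang, X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614.
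9. G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. Preprint, 2025.
10. M. Wolf, F. Verstraete, M. Hastings, J. I. Cirac. Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.* 100, 2008.
11. R. Mahajan, C. D. Freeman, S. Mumford, N. Tubman, B. Swingle. Entanglement structure of non-equilibrium steady states. arXiv:1608.05074.
12. R. Kobashi, K. Saito. Mutual information in fluctuating hydrodynamics: role of nonequilibrium long-range correlations. arXiv:2611.37904.
13. S. Gopalakrishnan. Thermodynamic cost of locally maintaining a steady state. arXiv:2610.38925.
14. R. Holley, D. Stroock. Diffusions on an infinite dimensional torus. *J. Funct. Anal.* 42, 1981.
15. J. Fritz. Stationary measures of stochastic gradient systems, infinite lattice models. *Z. Wahrsch. Verw. Gebiete* 59, 1982.
16. H. Künsch. Non reversible stationary measures for infinite interacting particle systems. *Z. Wahrsch. Verw. Gebiete* 66, 1984.
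17. J. Horowitz, M. Esposito. Thermodynamics with continuous information flow. *Phys. Rev. X* 4, 2014.
18. D. Lacker. Independent projections of diffusions. Preprint, 2023.
19. D. Daley, D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vol. II. Springer, 2008.
20. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
21. P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.* 23, 2011.
22. A. Baddeley, D. Dereudre. Variational estimators for the parameters of Gibbs point process models. *Bernoulli* 19, 2013.
23. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
24. C. Villani. *Optimal Transport: Old and New*, Chapter 20. Springer, 2009.

## Appendix A. Some basic formulas

Fix $0<\sigma\le1/4$ and $0<\eta\le\sigma^4$. Until the last step of Appendix B, we replace the blur density by the positive density

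$$\kappa_\eta=(1-\eta)\kappa+\eta\kappa_*,\qquad\kappa_*(x,\theta)\propto e^{-\sqrt{1+|\theta|^2}}.$$

Its logarithm has bounded gradient. Write $Y^i=(y^i,\tilde\theta^i)$ for the blurred state, $\tilde\rho_t$ for the density of $Y$, and $\tilde s=\nabla\log\tilde\rho(Y)$ for its score in all coordinates. Differentiation of the convolution and convexity of Fisher information give

$$\nabla'\log\tilde\rho(Y)=\mathbb E[s\mid Y],\qquad\mathbb E|\tilde s^i_x|^2\le C\sigma^{-2}. \tag{A.1}$$

In case (I), we have $\mathbb E|\tilde\theta^i-\theta^i|^2\le C\sigma^4$, and $\mathbb E[\tilde\theta^i\cdot\tilde s^i_x]=0$ by periodicity. Hence, for any $\sigma$-field $\mathcal G$ with respect to which $Y^i$ is measurable,

$$\big|\mathbb E\big[\theta^i\cdot\mathbb E[\tilde s^i_x\mid\mathcal G]\big]\big|=\big|\mathbb E\big[(\theta^i-\tilde\theta^i)\cdot\mathbb E[\tilde s^i_x\mid\mathcal G]\big]\big|\le C\sigma. \tag{A.2}$$

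### A.1. Entropy in a soft window

Let $\chi:\mathbb T\to[0,1]$ be $C^1$ and not identically one. We also view it as a function on $\Omega$. Given $(Z,Y)$, retain each particle independently with probability $\chi(y^i)$, and let $A$ be the set of retained labels. For $0\le m\le N$, define

$$g(z^1,\dots,z^m)=\frac{N!}{(N-m)!}\int\tilde\rho(z^1,\dots,z^N)\prod_{j>m}(1-\chi(z^j))\,dz^{m+1}\cdots dz^N.$$

These functions are positive, symmetric and $C^1$. Set $g=0$ on $N+1$ points. The unordered retained configuration has density $g\prod_{j\le m}\chi(z^j)$ with respect to $dz^1\cdots dz^m/m!$. Define

$$\lambda(z\mid\omega)=\frac{g(\omega\cup z)}{g(\omega)},\qquad\lambda^i=\lambda(Y^i\mid Y_{A\setminus i}),\qquad S(t)=\mathbb E\log g_t(Y_A).$$

**Lemma A.1.**

(a) *We have $\nabla_i\log g(Y_{A\cup i})=\mathbb E[\tilde s^i\mid A\setminus i,\,Y_{A\cup i}]$. On $\{i\in A\}$, this also equals $\mathbb E[\tilde s^i\mid A,Y_A]$.*

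(b) *For every measurable $F\ge0$ of a point and an unordered configuration,*

$$\mathbb E\sum_iF(Y^i,Y_{A\setminus i})=\mathbb E\int_\Omega F(z,Y_A)\,\lambda(z\mid Y_A)\,dz.$$

(c) *The function $S$ is absolutely continuous, and*

$$\dot S=\mathbb E\sum_{i\in A}v^i(Z)\cdot\nabla_i\log g(Y_A)+\mathbb E\sum_iv^i_x(Z)\cdot\nabla\chi(y^i)\log\lambda^i.$$

*Proof.* (a) Under either conditioning, the remaining particles have density proportional to $\tilde\rho\prod_{j\notin A\cup i}(1-\chi)$. Differentiate the integral defining $g$.

(b) Use symmetry and $N\binom{N-1}{m}=\frac{N!}{m!(N-m-1)!}$. Both sides equal

$$\sum_m\frac1{m!}\int_{\Omega\times\Omega^m}F(z,\omega)\,g(\omega\cup z)\prod_{z'\in\omega}\chi(z')\,dz\,d\omega.$$

(c) Write $S=\int\tilde\rho\,\Phi$, where

$$\Phi(z)=\sum_A\prod_{j\in A}\chi(z^j)\prod_{j\notin A}(1-\chi(z^j))\,\log g(z_A).$$

The term $\int\tilde\rho\,\partial_t\Phi$ is the derivative of the total mass of the retained law, so it vanishes. With $K=\kappa_\eta^{\otimes N}$, we have $\partial_t\tilde\rho=-\nabla\cdot K*(v\rho)$. Thus $\dot S=\mathbb E[v(Z)\cdot\nabla\Phi(Y)]$. Differentiating the logarithms gives the first sum, and differentiating the weights gives the second.

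To justify these steps, note that $\rho_t$ has second moments bounded on $[0,T]$, because $v$ is square integrable. So $\log g_t$ has bounded gradient and at most linear growth, uniformly in $t$. Also, $|\partial_t\tilde\rho|$ is bounded by a constant times $K*(|v|\rho)$. All the integrals therefore converge absolutely by Cauchy–Schwarz. The constants used here may depend on $N,L,\sigma,\eta$ and the solution, and do not enter any later estimate. ∎

### A.2. The total entropy

**Lemma A.2.** $H(\rho_0)-H(\rho_T)=NT\langle(b-s)\cdot s\rangle$.

*Proof.* The preceding argument with $\Phi=\log\tilde\rho$, together with (A.1) and (A.2), gives

$$H(\tilde\rho_0)-H(\tilde\rho_T)=NT\big\langle(b-s)\cdot\mathbb E[s\mid Y]\big\rangle+O(NT\sigma).$$

Let $\sigma\to0$. Approximating $s$ by bounded continuous functions shows that $\mathbb E[s\mid Y]\to s$ in $L^2$. Convolution increases entropy, and entropy is upper semicontinuous under weak convergence with bounded second moments. Hence $H(\tilde\rho_t)\to H(\rho_t)$. ∎

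Young's inequality now gives (1).

## Appendix B. Proof of the area law

### B.1. The cost of a crossing

Tile $\Omega$ by congruent boxes with sides in $[1/2,1]$, which we call cells. Let $N_Q$ be the number of points of $Y$ in the cell $Q$, and write $i\in Q$ for $Y^i\in Q$. Set $\chi^i=\chi(y^i)$.

**Lemma B.1.** *For every cell $Q$, every $G\ge2$ and every $0<\delta\le1$,*

$$\mathbb E\sum_{i\in Q}\chi^i(1-\chi^i)\log^2\frac{|Q|\lambda^i}{N_Q}\le C\Big[(\log^2G+\log^2\delta)\,\mathbb EN_Q+\delta+\frac1G\,\mathbb E\sum_{i\in Q}|\tilde s^i|^2\Big].$$

*Proof.* Put $\omega=Y_A$ and $\omega^i=Y_{A\setminus i}$, and define

$$\bar\lambda(\omega)=\int_Q\lambda(z\mid\omega)\,dz,\qquad\hat N(\omega)=1+\#(\omega\cap Q).$$

Lemma A.1(b) gives $\mathbb E\bar\lambda(\omega)=\mathbb EN_Q$. We have

$$\Big|\log\frac{|Q|\lambda^i}{N_Q}\Big|\le\log_+\frac{|Q|\lambda^i}{\bar\lambda(\omega^i)}+\log_+\frac{\bar\lambda(\omega^i)}{N_Q}+\log_+\frac{N_Q}{\hat N(\omega^i)}+\log_+\frac{\delta\hat N(\omega^i)}{|Q|\lambda^i}+\log\frac1\delta.$$

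We bound the squares of the first four terms, using $\log_+^2u\le u$ repeatedly.

*First term.* The Gagliardo–Nirenberg inequality on $Q$ states that

$$\int_Q|\psi|^{2+4/q}\le C\|\psi\|_{H^1(Q)}^2\|\psi\|_{L^2(Q)}^{4/q}.$$

Take $\psi=\sqrt{\lambda(\cdot\mid\omega)}$, and put $u=|Q|\lambda/\bar\lambda$. Configurations with $N$ points have $\lambda=0$ and do not contribute. We obtain

$$\int_Q\lambda\,u^{2/q}\le C\int_Q\lambda\,(1+|\nabla\log\lambda|^2).$$

Also, $\log_+^2u\le C\log^2G+Cu^{2/q}/G$. By Lemma A.1(a), (b) and Jensen's inequality, the first term contributes at most

$$C\log^2G\;\mathbb EN_Q+\frac CG\,\mathbb E\sum_{i\in Q}(1+|\tilde s^i|^2).$$

*Second term.* Given $Y$, the event $\{i\notin A\}$ has probability $1-\chi^i$ and is independent of $\omega^i$. On this event $\omega^i=\omega$. Hence

$$\mathbb E\sum_{i\in Q}(1-\chi^i)\log_+^2\frac{\bar\lambda(\omega^i)}{N_Q}=\mathbb E\sum_{i\in Q,\,i\notin A}\log_+^2\frac{\bar\lambda(\omega)}{N_Q}\le\mathbb E\bar\lambda(\omega)=\mathbb EN_Q.$$

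*Third term.* In the same way,

$$\mathbb E\sum_{i\in Q}\chi^i\log_+^2\frac{N_Q}{\hat N(\omega^i)}=\mathbb E\sum_{i\in Q,\,i\in A}\log_+^2\frac{N_Q}{\#(\omega\cap Q)}\le\mathbb EN_Q.$$

*Fourth term.* By Lemma A.1(b), its contribution is at most

$$\mathbb E\int_Q\lambda\log_+^2\frac{\delta\hat N(\omega)}{|Q|\lambda}\le\delta\,\mathbb E\hat N(\omega)\le\delta(1+\mathbb EN_Q).$$

Adding these bounds proves the lemma. ∎

### B.2. Proof of Theorem 1

Since $\mathcal E_s\le\beta^2$, the claim is immediate for $R<9$. We first treat $R\ge8$ and $\sigma>0$.

**Step 1: random blocks.** Let $\ell=L/\lceil2L/R\rceil\in[R/4,R/2]$. Define

$$\varphi(u)=\begin{cases}\sin^2(\pi u/2),&0\le u\le1,\\1,&1\le u\le\ell,\\\cos^2(\pi(u-\ell)/2),&\ell\le u\le\ell+1,\end{cases}$$

and let $\varphi=0$ on the rest of $\mathbb R/L\mathbb Z$. For a shift $a\in\mathbb T$, set

$$\chi_k(x)=\prod_{j=1}^d\varphi(x_j-a_j-\ell k_j),\qquad k\in\{0,\dots,L/\ell-1\}^d.$$

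These windows have the following properties:

- $\sum_k\chi_k=1$, and at most $2^d$ of them are nonzero at any point.
- Each support has diameter at most $\ell+1\le R$.
- $|\nabla\chi_k|\le C\sqrt{\chi_k(1-\chi_k)}$.
- $\chi_k\in\{0,1\}$ at distance more than one from the *walls* $\{x_j\in a_j+\ell\mathbb Z\}$.

If $a$ is uniform, a given point lies within distance $u$ of the walls with probability at most $2du/\ell$. We write $\mathbb E_a$ for the average over $a$.

Independently give particle $i$ the color $k$ with probability $\chi_k(y^i)$. Each color class $A_k$ is a thinning as in Appendix A, with associated $g_k$, $\lambda_k^i$ and $S_k$.

Let $\mathcal G^i$ be generated by the color of particle $i$ and by the labels and blurred states of all particles of that color. Set $\bar s^i=\mathbb E[s^i\mid\mathcal G^i]$ and $\bar b^i=\mathbb E[b^i\mid\mathcal G^i]$. By (A.1) and Lemma A.1(a),

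$$\bar s^i=\nabla'_i\log g_k(Y_{A_k})\quad\text{on }\{i\in A_k\}.$$

Write $\mathcal E^\eta$ for locality errors under the blur $\kappa_\eta$. The data in $\mathcal G^i$ are functions of $\mathcal N_R^i(Y)$ and independent randomness. Conversely, if $y^i$ is farther than $r+1$ from the walls, these data determine $\mathcal N^i_r(Y)$. On that event we predict $b^i$ by $\mathbb E[b^i\mid\mathcal N^i_r(Y)]$, and otherwise by zero. It follows that

$$\langle|s-\bar s|^2\rangle\ge\mathcal E^\eta_s(R,\sigma),\qquad\mathbb E_a\langle|b-\bar b|^2\rangle\le\mathcal E^\eta_b(r,\sigma)+\frac{Cr\beta^2}{R}. \tag{B.1}$$

**Step 2: information shared by the blocks.** Define

$$\Gamma(t)=\log N!-H(\rho_t)-\sum_kS_k(t).$$

The unordered color classes have joint density $N!\,\tilde\rho\prod_k\prod_{i\in A_k}\chi_k(y^i)$ on tuples with $N$ points in total. Thus

$$\Gamma=H(\tilde\rho)-H(\rho)+D,$$

where $D$ is the KL divergence from this joint law to the product of its marginals. In particular, $\Gamma\ge0$.

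Replacing the marginals by any other product law can only increase $D$. Choose independent Poisson processes with intensities $N\chi_k\tilde\mu$, where $\tilde\mu=\kappa_\eta*\mu$. By data processing and Stirling's bound,

$$D(0)\le\mathsf{KL}(\tilde\rho_0\|\tilde\mu^{\otimes N})+\log\frac{N!\,e^N}{N^N}\le\mathsf{KL}(\rho_0\|\mu^{\otimes N})+\log(e\sqrt N).$$

If $\rho_T=\rho_0$, then $\Gamma(T)=\Gamma(0)$. In either case, upper semicontinuity of entropy gives

$$\Gamma(0)-\Gamma(T)\le\Delta_\sigma+o(1)\quad\text{as }\eta\to0, \tag{B.2}$$

uniformly in $a$.

**Step 3: the balance.** Lemmas A.1 and A.2 give

$$\frac{\Gamma(T)-\Gamma(0)}{NT}=\langle(b-s)\cdot(s-\bar s)\rangle-\mathcal T-\mathcal C,\qquad\mathcal C=\Big\langle v^i_x\cdot\sum_k\nabla\chi_k(y^i)\log\lambda^i_k\Big\rangle.$$

In case (O), $\mathcal T=0$. In case (I), $\mathcal T=\langle\theta^i\cdot\mathbb E[\tilde s^i_x\mid\mathcal G^i]\rangle$, so $|\mathcal T|\le C\sigma$ by (A.2).

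By orthogonality of conditional expectations,

$$\langle(b-s)\cdot(s-\bar s)\rangle=\langle(b-\bar b)\cdot(s-\bar s)\rangle-\langle|s-\bar s|^2\rangle.$$

Young's inequality then yields

$$\langle|s-\bar s|^2\rangle\le\langle|b-\bar b|^2\rangle+2|\mathcal T|+2|\mathcal C|+\frac{2(\Gamma(0)-\Gamma(T))}{NT}. \tag{B.3}$$

**Step 4: crossings.** Let $Q(i)$ be the cell containing $Y^i$. Since $\sum_k\nabla\chi_k=0$, we may replace $\lambda^i_k$ in $\mathcal C$ by $|Q|\lambda^i_k/N_{Q(i)}$. This cancellation is the reason that no bound on the local density is needed.

Only particles within distance one of the walls contribute, and $\langle|v_x|^2\rangle\le2\beta^2$. By Cauchy–Schwarz,

$$\mathbb E_a|\mathcal C|\le\frac{C\beta}{\sqrt\ell}\left(\mathbb E_a\Big\langle\sum_k\chi^i_k(1-\chi^i_k)\log^2\frac{|Q|\lambda^i_k}{N_{Q(i)}}\Big\rangle\right)^{1/2}.$$

Apply Lemma B.1 with

$$G=2+\langle|\tilde s|^2\rangle,\qquad\delta_Q=\min(1,\bar\rho)\,e^{-|\theta_Q|},$$

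where $\theta_Q$ is the internal coordinate of the center of $Q$. These weights satisfy

$$\sum_Q\delta_Q\le CN,\qquad\langle\log^2\delta_{Q(i)}\rangle\le C\big(\beta^2+\log_+^2(1/\bar\rho)\big).$$

A given cell contributes for at most $C$ colors, and only for a set of shifts of probability at most $C/\ell$. The right side of Lemma B.1 does not depend on the window. Summing over cells therefore gives

$$\mathbb E_a|\mathcal C|\le\frac{C\beta}{R}\Big(\beta+\log_+\frac1{\bar\rho}+\log G\Big). \tag{B.4}$$

By (A.1), $G\le2+\beta^2$ in case (O), and $G\le2+\beta^2+C\sigma^{-2}$ in case (I).

**Step 5: limits.** Average (B.3) over $a$, and insert (B.1), (B.2) and (B.4). It remains to let $\eta\to0$ at fixed $N$.

The two blurs can be coupled so that they agree on an independent event of probability $(1-\eta)^N$. Hence $\mathcal E^\eta_s(R,\sigma)\ge(1-\eta)^N\mathcal E_s(R,\sigma)$. Using bounded, nearly optimal predictors of $b^i$ also gives $\limsup_{\eta\to0}\mathcal E^\eta_b(r,\sigma)\le\mathcal E_b(r,\sigma)$. The limit passes through the time integral because the errors are dominated by $\mathbb E|b|^2$. This proves the theorem for $\sigma>0$.

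For $\sigma=0$ in case (O), apply the result at radius $R-1$, use (2), and let $\sigma\to0$. Since $Z$ has a density, $\psi(Y)\to\psi(Z)$ in $L^2$ for every bounded measurable $\psi$. Thus $\limsup_{\sigma\to0}\mathcal E_b(r,\sigma)\le\mathcal E_b(r)$. Finally, $\Delta_\sigma\to\Delta_0$ as in Lemma A.2. ∎

## Appendix C. Proof of Proposition 3

### C.1. A periodic state at fixed density

We store a shared bit in two adjacent particles, move them apart, and let the noise erase it.

Tile $\mathbb T$ by cubes of side $1/2$, and place one particle in each, with uniformly random labels. Number the layers of cubes in the direction $e_2$. Pair each cube in an even layer with the cube above it. Different pairs will be independent.

In coordinates relative to its two cubes, a pair has a density on $(0,1/2)^{2d}$. Let

$$\mu(u)=\prod_{j=1}^{2d}4\sin^2(2\pi u_j).$$

Let $\mu_\pm(u)=8\sin^2(4\pi u)$, restricted to $(0,1/4)$ and $(1/4,1/2)$ respectively. Define $p_0$ by replacing the factors of $\mu$ for the two $e_1$-coordinates $u,u'$ with

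$$\tfrac12\mu_+(u)\mu_+(u')+\tfrac12\mu_-(u)\mu_-(u').$$

Then $p_0\le32\mu$, and $p_0$ has finite Fisher information. It is not a product, but each component of $\nabla\log p_0$ depends only on its own coordinate.

Let $p_t$ evolve under the reversible Markov semigroup $\partial_tp=\nabla\cdot(\mu\nabla(p/\mu))$. The maximum principle and entropy dissipation give

$$p_t\le32\mu,\qquad\int_0^\infty\!\!\int|\nabla\log(p_t/\mu)|^2\,p_t\,du\,dt\le\log32. \tag{C.1}$$

Put $\tau=R+2$ and $T=3\tau$. Slide the odd layers along $e_1$ according to the following schedule.

| Time | Displacement | Pair density | Drift relative to the cubes |
|---|---|---|---|
| $[0,\tau]$ | $t$ | $p_0$ | $\nabla\log p_0$ |
| $[\tau,2\tau]$ | $2\tau-t$ | $p_{t-\tau}$ | $\nabla\log\mu$ |
| $[2\tau,3\tau]$ | $0$ | $p_{3\tau-t}$ | $2\nabla\log p_{3\tau-t}-\nabla\log\mu$ |

The densities vanish on the faces of the cubes, and no flux crosses them. This defines a periodic solution. The force is one-body in the first two stages. In the third it couples only adjacent cubes, so it has range one. By (C.1), $\beta\le C$.

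For $t\in[\tau,\tau+1]$, partners are more than $R$ apart. The error at time $t$ is then at least $e(t-\tau)$, where

$$e(t)=\int\big|\nabla_1\log p_t-\nabla_1\log p_t^{(1)}\big|^2\,p_t.$$

Here $\nabla_1$ acts on the first particle of the pair, and $p_t^{(1)}$ is its marginal. For $t>0$, the density $p_t$ is smooth and positive on the open cube, so $e(t)=0$ only if $p_t$ is a product. This fails for small $t$, because $p_t\to p_0$ in $L^1$. Hence

$$\mathcal E_s(R)\ge\frac1{3\tau}\int_0^1e(t)\,dt\ge\frac cR.\qquad∎$$

### C.2. A steady state

Give each internal variable the drift $\partial_\theta\log\sin^2(2\pi\theta)$. Place one particle in each half of $\Theta$, with density $4\sin^2(2\pi\theta)$ there, independently of the positions. Let the spatial drift be $+1$ in the first half and $-1$ in the second. Call the two positions $x^1,x^2$, and randomize the labels at the end.

Put $u=x^1-x^2$, $w=x^1+x^2$ and $k=2\pi\lfloor\sqrt L\rfloor/L$. Let $\gamma>0$ solve $\gamma^2+\gamma=k^2$, so that $\gamma L\le4\pi^2$. Choose a smooth $L$-periodic function $a$ with $0\le a\le1/2$, uniformly bounded $C^2$ norm, and $a(u)=\frac12e^{-\gamma u}$ on $[1,L-1]$. Set

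$$p(x^1,x^2)=L^{-2}\big(1+a(u)\cos kw\big).$$

Then

$$(-\partial_1+\partial_2+\partial_1^2+\partial_2^2)\,p=2L^{-2}h(u)\cos kw,\qquad h=a''-a'-k^2a,$$

and $h$ is supported in $\|u\|\le1$. Add to both spatial drifts the term

$$\frac{h(u)\sin kw}{k\,(1+a(u)\cos kw)}.$$

This force has range one and cancels the right side, so $p$ is stationary. Its mean square is at most $C/(Lk^2)\le C$. Thus $\beta\le C$.

On $\{\|u\|>R\}$, the first particle has no neighbor, and its spatial score is

$$\frac{-a\,(k\sin kw+\gamma\cos kw)}{1+a\cos kw}.$$

Here $a\ge\frac12e^{-4\pi^2}$ and $\gamma\le k^2$. For fixed $x^1$, the position $x^2$ ranges over an interval of length $L/2$, which contains many periods of $\sin kw$. The score exceeds $ck$ on a fixed fraction of this interval, and is below $-ck$ on another fixed fraction. Since $p\ge L^{-2}/2$, we conclude that $\mathcal E_s(R)\ge ck^2\ge c'/R$. ∎

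## Appendix D. Learning the score

### D.1. Proof of Proposition 4

Let $\Pi$ be the orthogonal projection onto $\{f(X):f\in\mathcal V\}$. It depends only on $X$, and $\hat s=\Pi u$ with $u=-\xi/\alpha$.

The joint density of $(X,\xi)$ is proportional to $\rho(X-\alpha\xi)e^{-|\xi|^2/2}$. Integrating by parts in $\xi$ at fixed $X$ gives

$$\mathbb E\big[(\xi+\alpha s(Z))\cdot\psi(X,\xi)\big]=\mathbb E\,\nabla_\xi\cdot\psi.$$

Since $s$ and $\xi$ are square integrable, a cutoff argument justifies this for $\psi=f(X)$ and for $\psi=\Pi\xi$. These two choices give

$$\mathbb E[f(X)\cdot u]=\mathbb E[f(X)\cdot s],\qquad\mathbb E|\hat s|^2-\mathbb E[\hat s\cdot s]=\frac{\mathbb E\operatorname{tr}\Pi}{\alpha^2}\le\frac{\dim\mathcal V}{\alpha^2}.$$

The second identity implies

$$\mathbb E|\hat s-s|^2\le\mathbb E|s|^2-\mathbb E|\hat s|^2+\frac{2\dim\mathcal V}{\alpha^2}.$$

For $f\in\mathcal V$, we have $|\hat s|^2\ge2f(X)\cdot u-|f(X)|^2$. Take expectations and use the first identity. ∎

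### D.2. Proof of Theorem 5

Constants now also depend on $B$. It suffices to obtain errors $C\varepsilon$, and then rescale $\varepsilon$.

**Part 1.** Take $\sigma=\varepsilon$ and $R=\varepsilon^{-1}\log(1/\varepsilon)$. The lower bound on $N$ ensures that $L\ge4(R+1)$ and $\log(e\sqrt N)\le\varepsilon N$.

For product initial data we use the HWI inequality on a flat space [24],

$$H(\mu')-H(\mu)\le W_2(\mu,\mu')\Big(\int|\nabla\mu|^2/\mu\Big)^{1/2}.$$

With $\mu'=\kappa*\mu$, it gives $\Delta_\sigma\le C\varepsilon N$. Theorem 1 and (4) now yield $\mathcal E_s(R,\sigma)\le C\varepsilon$ in all cases.

Let $F^i(Y)=\mathbb E[s^i\mid\mathcal N^i_R(Y)]$. By translation and permutation invariance, $F$ can be taken to be a local rule. Differentiating the kernel in the convolution shows that

$$F^i(Y)=\mathbb E\big[\nabla'\log\kappa(Y^i-Z^i)\mid\mathcal N^i_R(Y)\big],$$

so $\mathbb E|F^i|^4\le C\sigma^{-8}$. Truncating at $M=\varepsilon^{-5}$ therefore changes $F^i$ by at most $C\varepsilon^2$ in mean square. Define

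$$f^i(z)=\mathbb E\big[F^i(Y)\,\mathbf 1_{\{|F^i(Y)|\le M\}}\mid Z=z\big].$$

Jensen's inequality gives $\langle|f-s|^2\rangle\le C\varepsilon$. The rule $f$ has range $R'=R+1$ and is bounded by $M$. It is Lipschitz in each particle with constant $\Lambda=M\|\nabla\kappa\|_{L^1}\le C\varepsilon^{-7}$. After extending $F$ by zero, these properties hold for any number of particles.

**Part 2.** We approximate $f$ by a finite table. Partition $\mathbb T$ into cubes with sides in $[1/2,1]$, and apply $2mm'\le m^2+m'^2$ to their occupation numbers. This gives

$$\#\{(i,j):\|x^i-x^j\|\le u\}\le Cu^d\sum_i\nu^i\qquad(u\ge1). \tag{D.1}$$

Let $\alpha\le1$, and let $J^i$ be the set of particles within distance $R'$ of particle $i$ in either $Z$ or $X$. If $j\in J^i$, then $\|x^i-x^j\|\le R'+|\xi^i|+|\xi^j|$. The pairs $(\xi^i,\xi^j)$ with $i\ne j$ have a common law and are independent of $Z$. So (D.1) gives

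$$\Big\langle\sum_{j\in J^i}(1+|\xi^j|)\Big\rangle\le CR^d. \tag{D.2}$$

Deleting the particles outside $J^i$ changes neither $f^i(Z)$ nor $f^i(X)$. Moving the others one at a time, we obtain

$$\langle|f(X)-f(Z)|^2\rangle\le CM\Lambda\alpha R^d.$$

Fix an integer $K$ and a mesh $h\le1$. Say that particle $i$ *overflows* if its $R'$-neighborhood in $X$ contains more than $K$ particles, or contains one with $|\theta|>K$. By (D.2), the expected fraction of particles with more than $K$ is at most $CR^d/K$.

A given particle lies in at most $2^dK$ neighborhoods of size at most $K$. Indeed, its $R'$-ball splits into $2^d$ orthants, and within each orthant all particles are neighbors. By Chebyshev's inequality, the remaining overflows have expected fraction at most $C/K$.

For a particle that does not overflow, round its internal variable and the pairs $(x^j-x^i,\theta^j)$ of its neighbors to the mesh $h$. Call the result, with the neighbors unordered, its *pattern*. Let $\mathcal V$ consist of all rules that are functions of the pattern and vanish on overflow. Then

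$$\dim\mathcal V\le\big(C(R+K)/h\big)^{q(K+1)}.$$

On two neighborhoods with the same pattern, the values of $f^i$ differ by at most $C\Lambda Kh$. Choosing one representative for each pattern gives $\phi_t\in\mathcal V$ with

$$\langle|\phi(X)-s(Z)|^2\rangle\le C\Big(\varepsilon+M\Lambda\alpha R^d+(\Lambda Kh)^2+\frac{M^2R^d}{K}\Big).$$

Choose

$$K=\lceil M^2R^d/\varepsilon\rceil,\qquad h=\frac{\varepsilon}{\Lambda K},\qquad\alpha=\frac{\varepsilon}{M\Lambda R^d}.$$

The error is then at most $C\varepsilon$, and $2\dim\mathcal V/\alpha^2\le\exp(C\varepsilon^{-c})$. Apply Proposition 4 to $\rho_t^{\otimes n}$, with the same rule acting on every snapshot. Dividing by $nN$ and averaging in time completes the proof. ∎
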